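# Sums and Functions of Elicitable Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-valued property of distributions is elicitable if it minimizes the risk of some scoring function. We ask when a sum, or any other function, of elicitable properties is again elicitable. We work with continuous properties without local extrema and assume no smoothness. A sum of two turns out to be elicitable exactly when the summands are abelian integrals on a plane cubic, unless they have the same level sets. More generally, linear relations among $d$ essentially different properties come exactly from algebraic curves of degree $d$, and they involve at most $d$ expectations. A similar bound holds locally for arbitrary functional relations. Finally, we determine all linear relations among M-functionals of location.

**Keywords:** Elicitation, identification function, aggregation, abelian integral, M-functional, shortfall risk.

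## 1. Introduction

A property $T$ is elicitable if there is a scoring function $S$ such that $T(P)$ is the unique minimizer of $t\mapsto\mathbb E_PS(t,\mathsf Y)$. Expectations are elicitable, and hence so is the average of two of them. The two quartiles are elicitable as well, but their average is not. There are also less familiar cases. For distributions on $[0,1]$, the properties

$$T_\pm(P):=\mathbb E_P\mathsf Y\pm\sqrt{1-\operatorname{Var}_P\mathsf Y}\tag{1}$$

are elicited by $\pm\big((t-y)^3/3-t\big)$ on the half-lines $\pm(t-1/2)>0$. Neither is a function of a ratio of expectations, and yet their average is elicitable. So when can elicitable properties be combined into an elicitable one? In terms of learning: if we aggregate the outputs of several risk minimizations, when is there a single loss with which the result can be trained or validated?

Individual properties are well understood. Building on Osband (1985), Lambert et al. (2008) and Lambert (2012), Steinwart et al. (2014) showed that a continuous, strictly locally non-constant property is elicitable if and only if its level sets are convex. Each level set is then cut out by an essentially unique bounded function. We read their theorem as attaching to every such property an arc in a projective space, and we study how several of these arcs can be related.

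Much less is known about combinations. A function of elicitable properties can be elicited indirectly, by reporting a vector (Fissler and Ziegel, 2016; Frongillo and Kash, 2021), and sums are conditionally elicitable (Brehmer, 2017, Example 4.11). The closest results on direct elicitability concern two special families. Mixtures of quantiles are elicitable only if they reduce to a quantile or the mean (Ziegel, 2016; Kou and Peng, 2016; Wang and Ziegel, 2015). Mu et al. (2024) determined which mixtures of entropic risk measures satisfy the closely related betweenness axiom. As far as we know, the question has not been considered for arbitrary summands or arbitrary aggregation rules.

Our answer for sums is related to web geometry. Graf and Sauer (1924) showed that three families of lines in the plane with an additive relation are dual to a cubic; see also Blaschke and Bol (1938). For holomorphic germs in a finite-dimensional space, the extension to $d$ families is the converse of Abel's theorem due to Lie, Darboux and Griffiths (Griffiths, 1976; Henkin and Passare, 1999; Pereira and Pirio, 2015). Kisunko (2009) treats the real smooth case by a moment method. Our proof borrows the use of moments from this literature, and the Radon transform point of view from Henkin (1995). In our setting, however, the properties are merely continuous, the arcs lie in an infinite-dimensional space, and the conclusion has to be global. We therefore give a complete proof.

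In §2 we describe the results informally. Arbitrary functional relations are treated in §3, and sums in §4. Examples follow in §5. In §6 we classify the linear relations among location functionals. All proofs are in Appendices A–D.

## 2. Informal Description of the Main Results and their Proofs

Let $(Y,\mathcal A,\mu)$ be a finite, separable measure space, $H:=L_\infty(\mu)$, and $\langle v,h\rangle:=\int vh\,d\mu$. We identify distributions with their densities, so that $\mathbb E_Pv=\langle v,P\rangle$. The set of densities that are bounded and bounded away from zero is denoted by $\Delta^{>0}$. Unless stated otherwise, topological terms refer to $\|\cdot\|_\infty$. A *domain* is a non-empty, convex, relatively open subset $\mathcal P$ of $\Delta^{>0}$.

**Definition 1** *A property $T:\mathcal P\to\mathbb R$ is* regular *if $\operatorname{im}T$ is an open interval and, for each $t\in\operatorname{im}T$, there is a $V(t)\in H$ with*

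$$\operatorname{sign}\langle V(t),P\rangle=\operatorname{sign}\big(t-T(P)\big),\qquad P\in\mathcal P.\tag{2}$$

Thus $V$ is a strong, oriented identification function. A regular property is continuous in total variation and has no local extrema. Its non-zero multiples and its restrictions to subdomains are regular. The link to elicitation is the following result of Steinwart et al. (2014, Corollary 9, Theorem 19 and Lemma 37).

**Theorem 2** *Let $T:\Delta^{>0}\to\mathbb R$ be continuous in total variation and have no local extrema. Then $T$ is elicitable if and only if its level sets are convex, and this holds if and only if $T$ is regular.*

The vector $V(t)$ is unique up to a positive factor. Hence $T$ determines an injective arc $\gamma(t):=[V(t)]$ in the projective space of $H$. By (2), the hyperplane $P^\perp:=\{[v]:\langle v,P\rangle=0\}$ meets this arc in the single point

$$x(P):=\gamma(T(P)).$$

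For properties $T_i$ we write $V_i$, $\gamma_i$ and $x_i$ accordingly.

**Definition 3** *Two regular properties* overlap *if they have the same level sets on some subdomain. The* rank *of a family $(T_j)_{j\in J}$ on a subdomain $\mathcal U$ is the dimension of $\operatorname{span}\{V_j(t):j\in J,\ t\in T_j(\mathcal U)\}$.*

If this span has a basis $f_1,\dots,f_n$, then on $\mathcal U$ every $T_j$ is a function of $\mathbb E_Pf_1,\dots,\mathbb E_Pf_n$, and indeed of their ratios. The mean has rank two, while quantiles have infinite rank. Our general results can now be summarized as follows.

**Theorem 4 (informal)** *Let $T_1,\dots,T_d$ be regular properties, no two of which overlap.*

*i) They satisfy a functional relation on some subdomain if and only if, on some subdomain, $m\geq3$ of them have rank at most $m$.*

*ii) Their sum is constant if and only if all arcs $\gamma_i$ lie on one algebraic curve of degree $d$ that carries an abelian differential $\omega$ with $T_i(P)=\int^{x_i(P)}\omega$. In this case the whole family has rank at most $d$.*

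Let us sketch the proofs. If $T_3$ is a function of $T_1$ and $T_2$, then $x_1(P)$, $x_2(P)$ and $x_3(P)$ are collinear. We project $\gamma_1$ onto $\gamma_2$ from one point of $\gamma_3$, and back from a nearby point of $\gamma_3$. Iterating this map moves us along $\gamma_1$ in small steps without ever leaving a plane. Letting the step size tend to zero shows that the arcs are locally coplanar. This is a topological version of the trisecant lemma (Arbarello et al., 1985, Chapter III), and it leads to *i)*.

For *ii)* we cannot differentiate, since a regular property may be a singular function along a segment. However, (2) writes $T(P)$ as an integral over $r$ of the half-space indicators $\mathbf 1\{\langle V(r),P\rangle<0\}$, and these can be differentiated as distributions. It follows that certain weighted moments of the points $x_i(P)$ are polynomials along segments. Finitely many moments determine $d$ weighted points algebraically, and this produces the curve.

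## 3. From Functional Dependence to Finite Rank

Our first result shows that, apart from overlaps, functional relations arise only when there are too few underlying expectations. The functions occurring in this section are arbitrary; they need not even be measurable.

**Theorem 5** *For regular properties $T_1,\dots,T_d$ on a domain $\mathcal P$, the following statements are equivalent:*

*i) The image of some subdomain under $(T_1,\dots,T_d)$ has empty interior in $\mathbb R^d$.*

*ii) On some subdomain, one of the $T_i$ is a function of the others.*

*iii) Two of the $T_i$ overlap, or there is a set $J$ with $|J|\geq3$ such that $(T_j)_{j\in J}$ has rank at most $|J|$ on some subdomain.*

For properties of infinite rank, this leaves only dictatorial aggregation rules.

**Corollary 6** *Let $T_1,\dots,T_k$ be regular on $\mathcal P$. Assume that no two have a non-empty level set in common, and that all but at most one have infinite rank on every subdomain. If $T=F(T_1,\dots,T_k)$ is regular, then $T=g\circ T_i$ for a single $i$ and a continuous, strictly monotone $g$.*

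## 4. Sums of Elicitable Properties

By a *curve* we mean a reduced complex projective algebraic curve $C$, which may be singular or reducible. Let $\nu:\tilde C\to C$ be its normalization. An *abelian differential* on $C$, in the sense of Rosenlicht, is a meromorphic 1-form $\omega$ on $\tilde C$ such that

$$\sum_{\tilde x\in\nu^{-1}(x)}\operatorname{Res}_{\tilde x}(g\,\omega)=0\tag{3}$$

for every $x\in C$ and every function $g$ that is regular at $x$; see Serre (1988, Chapter IV). Such a form is holomorphic at smooth points. On a plane cubic with affine equation $F(u,v)=0$, the abelian differentials are the constant multiples of

$$du/F_v=-dv/F_u,\tag{4}$$

see Barth et al. (2004, Section II.6).

If an arc $\gamma$ lies on $C$, we write $\gamma^*\omega=dt$ to mean the following: outside a locally finite set of parameters, $\gamma$ is analytic, takes values in the smooth part of $C$, and pulls $\omega$ back to $dt$. Our main result reads as follows.

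**Theorem 7** *Let $T_1,\dots,T_d$ be regular properties on a domain $\mathcal P$, no two of which overlap. Let $L$ be the span of all $V_i(t)$, and $L_{\mathbb C}$ its complexification. Then the following statements are equivalent:*

*i) $T_1+\dots+T_d$ is constant.*

*ii) We have $\dim L\leq d$, the arcs $\gamma_i$ lie on a curve $C\subset\mathbb P(L_{\mathbb C})$ of degree $d$, and there is an abelian differential $\omega$ on $C$ with $\gamma_i^*\omega=dt$ for all $i$.*

*In this case $C$ is the Zariski closure of the arcs. Moreover, for a dense set of $P\in\mathcal P$, the hyperplane $P^\perp$ meets $C$ transversally and exactly in the $d$ distinct points $x_i(P)$.*

A relation $\sum c_iT_i=\text{const}$ with non-zero coefficients is covered by applying the theorem to the $c_iT_i$.

Conversely, curves can be used to construct properties. Let $L\subset H$ be finite-dimensional, $C\subset\mathbb P(L_{\mathbb C})$ a curve of degree $d$, and $\omega$ an abelian differential, both defined over $\mathbb R$. We call $(C,\omega)$ *admissible* for $\mathcal P$ if, for every $P\in\mathcal P$, the set $C\cap P^\perp$ consists of $d$ distinct real points at which $\omega$ does not vanish.

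**Proposition 8** *If $(C,\omega)$ is admissible, then these points can be labelled continuously as $x_1(P),\dots,x_d(P)$. For fixed $P_0\in\mathcal P$, the integrals*

$$T_i(P):=\int_{x_i(P_0)}^{x_i(P)}\omega,\tag{5}$$

*taken along the image of any path from $P_0$ to $P$ in $\mathcal P$, are regular properties with sum zero.*

For two summands we obtain a characterization that needs no hypothesis on overlaps and none on the sum.

**Corollary 9** *Let $T_1,T_2$ be regular properties on $\Delta^{>0}$ whose families of level sets are not identical. Then $T_1+T_2$ is elicitable if and only if, up to additive constants, $T_1$ and $T_2$ are two of the three integrals (5) of an admissible plane cubic.*

## 5. Examples

Let $Y=[a,b]$ carry the Lebesgue measure. Quantiles and expectiles of level $\tau\in(0,1)$ are regular on $\Delta^{>0}$, with

$$V(t)(y)=(\mathbf 1\{y<t\}-\tau)\,|t-y|^\alpha$$

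for $\alpha=0$ and $\alpha=1$, respectively. The point $[V(t)]$ determines $t$, $\tau$ and $\alpha$, so no two of these properties share a level set. Except in the case of the mean, $V(t)$ has a jump or a kink at $t$ and is smooth elsewhere. The $V(t)$ are then linearly independent, and Corollary 6 gives the following.

**Corollary 10** *A regular property on $\Delta^{>0}$ that is a function of finitely many quantiles and expectiles is a strictly monotone function of one of them.*

Regularity of the aggregate cannot be dropped. For $\tau<\tau'$ and $c\in(a,b)$, the median of the three numbers $q_\tau$, $c$, $q_{\tau'}$ is elicited by the score whose derivative is $\mathbf 1\{y<t\}-\tau'$ for $t<c$ and $\mathbf 1\{y<t\}-\tau$ for $t>c$. This property is constant on an open set.

Let us turn to Corollary 9. Three concurrent lines give the ratios $\mathbb E_Pf_i/\mathbb E_Pf_0$ with $f_0>0$ and $f_1+f_2+f_3=0$. A triangle gives $\log(\mathbb E_Pf_1/\mathbb E_Pf_2)$ and its cyclic permutations, for positive $f_i$. Example (1) belongs to the conic traced by $(t-\cdot)^2-1$, together with its tangent line $\operatorname{span}\{1,y\}$, which carries the arc of the mean.

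Irreducible curves occur in every degree $d\geq3$. Let $Y$ be the set of $y\in\mathbb R^d$ with $(j-1)/d<y_j<j/d$ and $\sum_jy_j=d/2$, equipped with surface measure, and put

$$\Phi_P(t):=\mathbb E_P\prod_{j=1}^d\theta(t-\mathsf Y_j).$$

First take $\theta(u)=u$. The signs of $\Phi_P$ alternate at $0,1/d,\dots,1$, so there is exactly one zero $T_j(P)$ in each of the $d$ intervals between these points. Each $T_j$ is regular, and $\sum_jT_j=d/2$ by Vieta's formula. Here $L$ has the basis $1,e_2(y),\dots,e_d(y)$ of elementary symmetric polynomials, and the $d$ arcs are disjoint. Hence *the bound $\dim L\leq d$ in Theorem 7 is sharp for every $d\geq3$.*

Now let $\theta$ be the odd Jacobi theta function with zeros $\mathbb Z+\mathrm i\mathbb Z$. The signs alternate as before. The quotient of $\Phi_P$ by any one of the products is an elliptic function. Therefore $\Phi_P$ has no further zeros modulo the lattice, and the sum of its zeros is again constant. In this case $C$ is an elliptic curve.

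More generally, take any real curve of degree $d$ in $\mathbb P^{n-1}$ with a real abelian differential $\omega$. Suppose that some hyperplane $y_0^\perp$, with $y_0\in\mathbb R^n$, meets it in $d$ distinct real points where $\omega\neq0$. If $Y$ is a small ball around $y_0$ and $L$ consists of the linear functions on $Y$, then the pair is admissible for $\Delta^{>0}$, because $\mathbb E_P\mathsf Y\in Y$.

## 6. Location Functionals

Let $\mathcal P_R$ denote $\Delta^{>0}$ for the Lebesgue measure on $[-R,R]$. We call $T:\bigcup_{R>0}\mathcal P_R\to\mathbb R$ a *location M-functional* if there is a measurable, locally bounded $\psi$ with $\operatorname{sign}\psi(u)=\operatorname{sign}u$ such that

$$\operatorname{sign}\mathbb E_P\psi(\mathsf Y-t)=\operatorname{sign}\big(T(P)-t\big)$$

for all $P$ and all $t\in\mathbb R$. Then $T$ determines $\psi$ almost everywhere up to a positive factor. Up to sign, this is the form that Steinwart et al. (2014, Theorem 11) derive for identifiable, translation equivariant properties. The class contains quantiles, generalized quantiles and Huber's functionals. Convex $\psi$ give the convex shortfall risk measures (Weber, 2006; Delbaen et al., 2016).

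Write $m_a:=\mathbb E_Pe^{a\mathsf Y}$. For $a>b$, the choices $\psi(u)=e^{au}-e^{bu}$ and $\psi(u)=ue^{au}$ give

$$G_{a,b}=G_{b,a}:=\frac{\log m_a-\log m_b}{a-b},\qquad G_{a,a}:=\frac{\mathbb E_P\mathsf Ye^{a\mathsf Y}}{m_a}.$$

These are the logarithms of the Gini means of $e^{\mathsf Y}$, and $G_{a,0}$ is the entropic risk measure. Clearly,

$$(a-c)\,G_{a,c}=(a-b)\,G_{a,b}+(b-c)\,G_{b,c},\qquad a>b>c.\tag{6}$$

There is a second relation. For $a>b$ and $\kappa>0$, put $\alpha:=(a-b)/2$ and let $G^\kappa_{a,b}$ belong to

$$\psi(u)=e^{bu}(e^{\alpha u}-1)(e^{\alpha u}+\kappa),$$

so that $G^1_{a,b}=G_{a,b}$. Then $\exp(\alpha G^\kappa_{a,b})$ is the positive root of $m_a+(\kappa-1)m_{b+\alpha}z-\kappa m_bz^2$. The substitution $z\mapsto-z/\kappa$ turns this quadratic into the one for $1/\kappa$. Taking the product of the roots yields

$$G^\kappa_{a,b}+G^{1/\kappa}_{a,b}=2\,G_{a,b}.\tag{7}$$

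These two relations generate all others.

**Theorem 11** *Every relation $\sum_ic_iT_i=\mathrm{const}$ among finitely many location M-functionals is a linear combination of instances of (6) and (7). More precisely, discard the $G_{a,b}$ with $a>b$ and $ab\neq0$, and the $G^\kappa_{a,b}$ with $\kappa<1$. The remaining location M-functionals are linearly independent modulo constants.*

**Corollary 12** *A location M-functional is a convex combination of other location M-functionals if and only if it equals $G_{a,b}$ for some $a>b$. The location M-functionals with convex $\psi$ are linearly independent, and no proper convex combination of them is a location M-functional.*

## Appendix A. Auxiliary Results on Regular Properties

Throughout the appendices we extend properties by $T(cP):=T(P)$ to the cone $\Omega:=\{cP:c>0,\ P\in\mathcal P\}$, which is open and convex in $H$. Then $\{T=t\}$ is a non-empty open part of the kernel of $\langle V(t),\cdot\rangle$. In particular, $x_1(p)=x_2(p)$ holds if and only if the level sets of $T_1$ and $T_2$ through $p$ coincide.

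If $T$ takes the value $t$ twice on a segment, then $\langle V(t),\cdot\rangle$ vanishes on the whole segment. Hence *a regular property is constant or strictly monotone on every segment.*

We call a map $v$ into $H$ *weakly continuous* if $\langle v(\cdot),h\rangle$ is continuous for all $h\in H$. When $V(t)$ is normalized by its norm, continuity is a delicate matter (Steinwart et al., 2014, Appendix A; Steinwart, 2015, §4). We avoid this by normalizing with a linear functional.

**Lemma 13** *Let $T$ be regular and $\langle V(t_0),e\rangle\neq0$. Then $v(t):=V(t)/\langle V(t),e\rangle$ is defined and weakly continuous near $t_0$.*

**Proof** Fix $h\in H$ and $p\in\Omega$ with $T(p)=t_0$. For small $\delta>0$, the values $T(p\pm\delta e)$ lie on opposite sides of $t_0$. The same holds with $p+\varepsilon h$ in place of $p$, for some $\varepsilon>0$.

For $q\in\{p,p+\varepsilon h\}$, the map $s\mapsto T(q+se)$ is therefore a homeomorphism of $[-\delta,\delta]$ onto a neighborhood of $t_0$. For $t$ in this neighborhood, $s\mapsto\langle V(t),q+se\rangle$ has exactly one zero. So $v(t)$ is defined, and the inverse homeomorphism is $t\mapsto-\langle v(t),q\rangle$. Subtracting the two inverses shows that $\langle v(\cdot),h\rangle$ is continuous at $t_0$. The same argument applies at every point where $v$ is defined. ■

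Linear independence of finitely many vectors is witnessed by a determinant of pairings. It is thus an open condition along weakly continuous maps.

**Lemma 14** *Let $T_1,\dots,T_d$ be regular, $p\in\Omega$, and $T_J:=(T_j)_{j\in J}$.*

*i) If the vectors $V_j(T_j(p))$, $j\in J$, are independent, then $T_J$ has a continuous right inverse near $T_J(p)$ that maps $T_J(p)$ to $p$.*

*ii) If $V_i(T_i(p))$ lies in the span of these vectors, then $T_J(q)=T_J(p)$ implies $T_i(q)=T_i(p)$.*

**Proof** *i).* Normalize as in Lemma 13 and choose $h_k$ with $\langle v_j(T_j(p)),h_k\rangle=\delta_{jk}$. For $t$ near $T_J(p)$, the linear system $\langle v_j(t_j),p+\sum_ku_kh_k\rangle=0$, $j\in J$, has a unique solution $u(t)$. This solution is continuous in $t$ and vanishes at $T_J(p)$.

*ii).* This is immediate from (2). ■

## Appendix B. Proofs for Section 3

**Proof [Theorem 5]** The implication *ii)* $\Rightarrow$ *i)* holds because a graph has empty interior. Consider the following statement.

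(D) The vectors $V_i(T_i(q))$, $i=1,\dots,d$, are dependent for all $q$ in some non-empty open set.

By Lemma 14, *i)* implies (D). So does *iii)*. This is clear for an overlap. In the other case, the $|J|$ vectors lie in a space of dimension at most $|J|$ and are annihilated by $q$, while by (2) the whole space is not. It remains to derive *ii)* and *iii)* from (D).

Choose a minimal set $J$ whose vectors are dependent throughout some non-empty open set $U$. By minimality, each proper subfamily is independent on a dense open subset of $U$, and after shrinking $U$ we may assume this everywhere on $U$. Say $J=\{1,\dots,m\}$, where necessarily $m\geq2$. On $U$, each of the $m$ vectors lies in the span of the other $m-1$. By Lemma 14, each of the $m$ properties is determined by the other $m-1$. This proves *ii)*.

If $m=2$, we have an overlap. Let $m\geq3$, fix $p\in U$, and assume without loss of generality that all $T_j(p)=0$. For small $\delta>0$, Lemma 14 gives a continuous map $q:[-\delta,\delta]^2\to U$ with

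$$(T_1,T_3,T_4,\dots,T_m)(q(s,c))=(s,c,0,\dots,0).$$

By Lemma 13 we may also take $V_1$ to be weakly continuous on $[-\delta,\delta]$. The function $\varphi:=T_2\circ q$ is continuous. It is injective in each variable, since each of $T_1$ and $T_3$ is determined by the other $m-1$ properties.

For small $c\neq0$, the equation

$$\varphi(g_c(s),0)=\varphi(s,c)$$

therefore defines a continuous map $g_c:K\to[-\delta,\delta]$ on $K:=[-\delta/2,\delta/2]$. This map has no fixed point, and $\varepsilon_c:=\sup_K|g_c(s)-s|\to0$ as $c\to0$.

Put $W:=\operatorname{span}\{V_3(0),\dots,V_m(0)\}$. The dependences at $q(g_c(s),0)$ and at $q(s,c)$ give

$$V_1(g_c(s))\in W+\mathbb RV_2(\varphi(s,c))\subset W+\mathbb RV_3(c)+\mathbb RV_1(s).\tag{8}$$

Start an orbit of $g_c$ at the endpoint of $K$ from which $g_c$ moves inward. Since there is no fixed point, the orbit crosses $K$ monotonically and is $\varepsilon_c$-dense in $K$. By (8), its image under $V_1$ spans at most two dimensions modulo $W$.

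If three values of $V_1$ on $K$ were independent modulo $W$, the same would hold for all nearby triples. For small $c$ this is impossible. Hence $L:=W+\operatorname{span}V_1(K)$ has dimension at most $m$.

Finally, $V_2(0)\in W+\mathbb RV_1(0)\subset L$. For $2\leq j\leq m$ and small $t$, Lemma 14 gives a point of $U$ at which $T_j=t$, $T_1\in K$, and the remaining properties in $J$ vanish. The dependence at this point shows $V_j(t)\in L$. Thus the family has rank at most $m$ near $p$. ■

**Proof [Corollary 6]** Apply Theorem 5 to $T,T_1,\dots,T_k$ on an arbitrary subdomain. A subfamily with at least three members contains two of the $T_i$ and thus has infinite rank everywhere. No two of the $T_i$ overlap. Hence $T$ overlaps with some $T_i$ inside every subdomain.

The sets $\{P:x(P)=x_i(P)\}$ therefore have a dense union. They are closed by Lemma 13 and disjoint by assumption. Since $\mathcal P$ is connected, one of them equals $\mathcal P$. So $T=g\circ T_i$ with $g$ injective, and $g$ is continuous by Lemma 14. ■

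## Appendix C. Proofs for Section 4

We begin with Abel's classical theorem in the form we need.

**Lemma 15** *Let $\omega$ be an abelian differential on a curve $C\subset\mathbb P(L_{\mathbb C})$ of degree $d$, and let $C\cap p^\perp$ consist of exactly $d$ points $x_i$. Then they are smooth, transversal intersections and move analytically with $p$. The derivative of $\int^{x_i}\omega$ with respect to $p$ in the direction $h$ is*

$$-\operatorname{Res}_{x_i}\Big(\frac{\langle\cdot,h\rangle}{\langle\cdot,p\rangle}\,\omega\Big),\tag{9}$$

*and these $d$ numbers add up to zero.*

**Proof** Transversality follows from Bézout's theorem. Analyticity and (9) follow from the implicit function theorem in a local coordinate. The residues of the form in (9) over all of $\tilde C$ sum to zero. By (3), the points outside $p^\perp$ contribute nothing to this sum. ■

Until the end of the proof of Theorem 7, the properties $T_1,\dots,T_d$ are regular and no two overlap. A *chord* is an open segment

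$$\sigma=\{p+se:s\in\Sigma\}\subset\Omega$$

on which no $T_i$ is constant. Any two points $q,q'\in\Omega$ lie on two intersecting chords. Indeed, choose $r\in\Omega$ outside the finitely many level hyperplanes through $q$ and $q'$, and slightly extend $[q,r]$ and $[q',r]$.

On a chord, $\tau_i(s):=T_i(p+se)$ is strictly monotone, and $v_i:=V_i/\langle V_i,e\rangle$ is defined and weakly continuous on $T_i(\sigma)$. We write $x_i(s):=v_i(\tau_i(s))$, so that

$$\langle x_i(s),e\rangle=1,\qquad\langle x_i(s),p\rangle=-s.\tag{10}$$

Thus $\pi(x_i(s))=s$ for $\pi:=-\langle\cdot,p\rangle/\langle\cdot,e\rangle$.

The set $\Sigma_0$ on which the $x_i(s)$ are pairwise distinct is open. It is also dense: if $x_i=x_j$ on an open interval $\Sigma'$, then $T_i$ and $T_j$ have the same level sets on $\{T_i\in\tau_i(\Sigma')\}$.

By a *polynomial on $H$* we mean a complex polynomial in finitely many pairings $\langle\cdot,h\rangle$. The next lemma replaces differentiability.

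**Lemma 16** *Assume that $\sum_iT_i$ is constant. For every chord and every polynomial $Q$ on $H$ of degree at most $k$, there is a polynomial $R_Q$ of degree at most $k-2$, vanishing if $k\leq1$, such that*

$$\sum_iQ(x_i(s))\,d\tau_i(s)=R_Q(s)\,ds\tag{11}$$

*as measures on compact subintervals of $\Sigma$.*

**Proof** The case $k=0$ is the assumption. By linearity it suffices to treat $Q=\prod_{j=1}^k\langle\cdot,h_j\rangle$ with $k\geq1$.

Let $q:=p+se+\sum_ju_jh_j$, where $s$ ranges over a relatively compact open subinterval of $\Sigma$ and $u\in\mathbb R^k$ is small. Then $T_i(q)$ stays in a compact interval $[\alpha_i,\beta_i]\subset T_i(\sigma)$. Consider the continuous function

$$M(s,u):=\sum_i\int_{\alpha_i}^{T_i(q)}Q(v_i(r))\,dr=\sum_i\int_{\alpha_i}^{\beta_i}Q(v_i(r))\,\mathbf 1\{T_i(q)>r\}\,dr.$$

For fixed $r$, the indicator depends on $(s,u)$ only through $s+\sum_ju_j\langle v_i(r),h_j\rangle$, by (2). Hence, in the sense of distributions,

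$$Q(v_i(r))\,\partial_s^k\mathbf 1\{T_i(q)>r\}=\partial_{u_1}\cdots\partial_{u_k}\mathbf 1\{T_i(q)>r\}.$$

We pair this identity with a test function, integrate over $r$, and sum over $i$. Fubini's theorem gives

$$\partial_s^kM=\partial_{u_1}\cdots\partial_{u_k}\sum_i\big(T_i(q)-\alpha_i\big)=0.$$

Since $M$ is continuous, $M(\cdot,0)$ is a polynomial of degree less than $k$. Its Stieltjes measure is the left side of (11). ■

We now recover the points from their moments by Prony's method.

**Lemma 17** *Assume that $\sum_iT_i$ is constant, and let $\sigma$ be a chord. Then the arcs $\gamma_i(T_i(\sigma))$ span a finite-dimensional space, and the Zariski closure of their union is a curve $C_\sigma$. Every subchord gives the same curve. The function $\pi$ is non-constant on each component of $C_\sigma$ and has total degree $d$. Moreover, there is a meromorphic form $\omega_\sigma$ with $\gamma_i^*\omega_\sigma=dt$ on $T_i(\sigma)$ for all $i$.*

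**Proof** Near a point of $\Sigma_0$, choose $h\in H$ such that the numbers $\xi_i(s):=\langle x_i(s),h\rangle$ are distinct. Apply (11) to $Q=\langle\cdot,h\rangle^k$ for $0\leq k<d$ and invert the continuous Vandermonde matrix. This shows that $d\tau_i=a_i\,ds$ on $\Sigma_0$, with continuous $a_i$. Consequently,

$$\sum_ia_i(s)\,Q(x_i(s))=R_Q(s),\qquad s\in\Sigma_0.\tag{12}$$

No $a_i$ vanishes on an interval, because $\tau_i$ is strictly monotone. We can thus fix $s_1\in\Sigma_0$ with all $a_i(s_1)\neq0$, and then fix $h$ such that the $\xi_i(s_1)$ are distinct.

By (12), $\rho_k:=\sum_ia_i\xi_i^k$ is a polynomial on $\Sigma_0$. Likewise, all pairings of $W_k:=\sum_ia_i\xi_i^kx_i$ are polynomials of degree less than $k$. Lagrange interpolation at fixed nodes shows that $W_k$ is a polynomial with coefficients in $H$. The polynomial $D:=\det(\rho_{j+k})_{0\leq j,k<d}$ satisfies

$$D=\prod_ia_i\prod_{i<j}(\xi_i-\xi_j)^2\quad\text{on }\Sigma_0,$$

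so it does not vanish at $s_1$.

Write $F(z,s):=\prod_i(z-\xi_i(s))=\sum_{j=0}^dc_j(s)z^j$, where $c_d=1$. Then $\sum_jc_j\rho_{j+k}=0$ for $0\leq k<d$. This holds on $\Sigma_0$ and, by continuity, on $\Sigma$. Off the zeros of $D$, the $c_j$ therefore agree with rational functions, which we use to define $F$ for complex $s$. The discriminant of $F$ is rational and non-zero at $s_1$.

Let $N\subset\mathbb C$ be the finite set of zeros of $D$ and of the discriminant. Then $\Sigma\setminus N\subset\Sigma_0$, and all $a_i$ are non-zero there. The set

$$\Gamma:=\{(z,s):s\notin N,\ F(z,s)=0\}$$

is a $d$-sheeted unbranched covering of $\mathbb C\setminus N$. Its fiber over $s\in\Sigma\setminus N$ consists of the points $(\xi_i(s),s)$. The points over any subinterval are thus Zariski dense in every component of $\Gamma$.

For $(z,s)\in\Gamma$, write $F(w,s)/(w-z)=\sum_{k<d}b_k(z,s)w^k$ and define the rational maps

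$$A:=\frac{\sum_kb_k\rho_k}{F_z},\qquad X:=\frac{\sum_kb_kW_k}{\sum_kb_k\rho_k}.$$

For $z=\xi_i(s)$, the polynomial $\sum_kb_kw^k$ vanishes at $\xi_j(s)$ for $j\neq i$ and equals $F_z$ at $\xi_i(s)$. Hence

$$A(\xi_i(s),s)=a_i(s),\qquad X(\xi_i(s),s)=x_i(s),\qquad s\in\Sigma\setminus N.$$

The map $X$ takes values in the complex span of the finitely many coefficients of $W_0,\dots,W_{d-1}$. By (10) and Zariski density, we have $\langle X,e\rangle=1$, $\langle X,p\rangle=-s$ and $\langle X,h\rangle=z$ on $\Gamma$. So $X$ maps $\Gamma$ birationally onto a curve $C_\sigma$, on which $\pi$ corresponds to $s$. By weak continuity, $C_\sigma$ also contains the $x_i(s)$ with $s\in\Sigma\cap N$.

Finally, put $\omega_\sigma:=A\,ds$. Off a finite set, $x_i$ and $\tau_i$ are analytic, $x_i(s)$ is a smooth point, and $\tau_i'=a_i\neq0$. This gives $\gamma_i^*\omega_\sigma=dt$. ■

**Proof [Theorem 7]** *i)* $\Rightarrow$ *ii).* We proceed in three steps.

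*Step 1: one curve for all chords.* Suppose that two chords $\sigma$ and $\sigma'$ meet. A short subchord $\sigma''$ of $\sigma'$ around a common point satisfies $T_i(\sigma'')\subset T_i(\sigma)$ for all $i$. Hence $C_{\sigma'}=C_{\sigma''}\subset C_\sigma$, and by symmetry the curves are equal. The forms agree along the Zariski dense arcs of $\sigma''$, so they are equal too.

Any two chords are linked by a chain of intersecting chords. We thus obtain a single pair $(C,\omega)$ with $\gamma_i^*\omega=dt$ on $\operatorname{im}T_i$. In particular, $\dim L<\infty$, and $C$ is the Zariski closure of the arcs.

*Step 2: degree and residues.* Fix $x_0\in C$. Choose $p\in\Omega$ such that $p^\perp$ contains no component of $C$. Then choose $e\in H$ such that $e^\perp$ misses $x_0$ and the finite set $C\cap p^\perp$. Both choices only require avoiding finitely many proper closed subspaces.

A short segment through $p$ in the direction $e$ is a chord, and $\pi:C\to\mathbb P^1$ is now a morphism whose fibers are hyperplane sections. Therefore $\deg C=\deg\pi=d$.

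By (12), the trace of $Q\omega$ under $\pi$, that is, its sum over the sheets, equals $R_Q(s)\,ds$ on an interval. Being rational, it does so everywhere. The residue of a trace is the sum of the residues over the fiber (Serre, 1988, Chapter II). Hence the residues of $Q\omega$ over $\pi(x_0)\in\mathbb C$ sum to zero.

This fiber is a finite subset of the affine chart $\langle\cdot,e\rangle=1$. Given $g$ regular at $x_0$, choose $Q$ to agree with $g$ to high order at $x_0$ and to vanish to high order at the other points of the fiber. This yields (3) at $x_0$.

*Step 3: the dimension.* On the chord of Step 2, choose $q$ such that the points $x_i(q)$ are distinct and $\omega$ does not vanish at them. Let $C'$ be a connected component of $C$, of degree $d'$. It contains $d'$ of these points.

By Lemma 15, applied to $C'$, the corresponding terms (9) sum to zero for all $h$. So these $d'$ points are linearly dependent. If a linear form $\ell$ vanishes at all of them, then $\ell/\langle\cdot,q\rangle$ is regular on the connected projective curve $C'$ and hence constant. The span of $C'$ therefore exceeds the span of these points by at most one dimension, so it has dimension at most $d'$. Summing over the connected components gives $\dim L\leq d$.

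*ii)* $\Rightarrow$ *i).* Fix a chord. Let $C'$ be the union of those components of $C$ that are not contained in $e^\perp$ and on which $\pi$ is non-constant. For all but finitely many $s\in\Sigma_0$, the hyperplane $(p+se)^\perp$ meets $C'$ in a finite set containing the $d$ distinct points $x_i(s)$. By Bézout's theorem, $C'=C$.

Outside a finite set $N$ of values, $\pi$ is an unbranched covering on $C\setminus e^\perp$, and the $x_i$ are continuous sections of it. Two sections that meet agree nearby, which would contradict the density of $\Sigma_0$. So for $s\in\Sigma\setminus N$, the hyperplane meets $C$ transversally and exactly in the $d$ distinct points $x_i(s)$. Since every point lies on a chord, this also proves the last assertion of the theorem.

By Lemma 15 and $\gamma_i^*\omega=dt$, the continuous function $\sum_i\tau_i$ has derivative zero outside a locally finite set. Thus $\sum_iT_i$ is constant on every chord, and hence on $\Omega$. ■

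**Proof [Proposition 8]** By Lemma 15, the intersection points form a covering of the convex set $\Omega$. So they can be labelled continuously, and (5) does not depend on the path. The same lemma shows that the sum is zero.

By (9), the derivative of $T_i$ at $p$ is $-\langle w(p),\cdot\rangle$ for a non-zero real representative $w(p)$ of $x_i(p)$. In particular, $\operatorname{im}T_i$ is an open interval.

Suppose that the derivative of $T_i$ along a segment $[p,q]$ vanishes at a point $r$. Then $w(r)$ is annihilated by $r$ and by $q-p$, and hence by the whole segment. By continuity of the labels, $x_i$ and $T_i$ are constant on the segment. Otherwise, the derivative has a constant sign. In both cases,

$$\operatorname{sign}\langle w(p),q\rangle=\operatorname{sign}\big(T_i(p)-T_i(q)\big),$$

which is (2). ■

**Proof [Corollary 9]** Sufficiency follows from Proposition 8 and Theorem 2. Conversely, assume that $T_1+T_2$ is elicitable, and put $T_3:=-T_1-T_2$.

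The set $\{x_1\neq x_2\}$ is non-empty, open, and a union of level sets of $T_1$. Let $J$ be a connected component of its open image under $T_1$, and put $\mathcal U:=\{T_1\in J\}$. By Lemma 14, $(T_1,T_2)$ is an open map on $\mathcal U$. So $T_3$ has no local extremum there, and no two of the three properties have the same level sets on a subdomain of $\mathcal U$.

We first check that $T_3$ is regular on $\mathcal U$. For $t\in T_3(\mathcal U)$, the open cones $\{T_3<t\}$ and $\{T_3>t\}$ over $\mathcal U$ are convex (Steinwart et al., 2014, Theorems 2 and 15). By the Hahn–Banach theorem, some continuous functional is positive on the first and negative on the second. It vanishes on $\{T_3=t\}$, which lies in the closure of both. For $p$ in this level set, it thus vanishes on the common kernel of $V_1(T_1(p))$ and $V_2(T_2(p))$. Hence it is a linear combination of these two vectors and belongs to $H$.

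Theorem 7, applied on $\mathcal U$, now gives a plane cubic $C$ and a form $\omega$. Both are real, since they are determined by real arcs. By (4), $\omega$ has no zeros at smooth points. In real affine coordinates and with $F$ suitably scaled, $\gamma_i^*\omega=dt$ says that $\gamma_i$ solves

$$(u,v)'=(F_v,-F_u).$$

By continuity, this also holds at the exceptional parameters. The singular points of $C$ are equilibria of this equation, and a non-constant solution cannot reach an equilibrium in finite time. Therefore the $x_i(P)$ with $P\in\mathcal U$ are smooth points. So is $\gamma_1(\beta)$, if $\beta\in\operatorname{im}T_1$ is an endpoint of $J$.

Suppose that such a $\beta$ exists. Every $P$ with $T_1(P)=\beta$ satisfies $x_1(P)=x_2(P)$ and is a limit of points $P_n\in\mathcal U$. The distinct points $x_1(P_n)$ and $x_2(P_n)$ both tend to $\gamma_1(\beta)$. So $P^\perp$ is the tangent of $C$ at this point. However, $\{T_1=\beta\}$ is open in the annihilator of $V_1(\beta)$ and thus yields infinitely many lines. This contradiction shows that $\mathcal U=\Delta^{>0}$.

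If two of the three properties had the same level set through some $P$, the third would be constant on it. This would force $x_1(P)=x_2(P)$. So the three points are always distinct.

Finally, $P^\perp$ is never a component of $C$. Otherwise, approximating $P$ by distributions with transversal sections would show that some $x_i(P)$ also lies on the residual conic, and is therefore singular. Hence $(C,\omega)$ is admissible, and $\gamma_i^*\omega=dt$ gives (5) up to constants. ■

## Appendix D. Proofs for Section 6

**Proof [Theorem 11]** Let $\sum_{k=1}^dc_kT_k$ be constant, where the $T_k$ are distinct and all $c_k\neq0$.

*Step 1: exponential polynomials.* For large $R$, no two of the $\psi_k$ are proportional almost everywhere on $[-R,R]$. Consider

$$\mathcal U_R:=\{P\in\mathcal P_{2R}:|T_k(P)|<R\text{ for all }k\}.$$

Mix a uniform distribution on a short interval with a small multiple of the uniform distribution on $[-2R,2R]$. This shows that $\mathcal U_R$ is a domain with $T_k(\mathcal U_R)=(-R,R)$. On it, $T_k$ is regular with $V_k(t)=-\psi_k(\cdot-t)$.

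If $\psi_k(\cdot-s)$ and $\psi_j(\cdot-t)$ are proportional on $[-2R,2R]$, with $|s|,|t|<R$, then their sign changes force $s=t$, and hence $j=k$. So there are no overlaps.

By Theorem 7, any $d+1$ translates of the $\psi_k$ are dependent on every large interval. The spaces of such dependences are non-zero and decrease with the interval, so the translates are dependent on $\mathbb R$. Thus the span $L$ of all translates is finite-dimensional.

A finite-dimensional, translation invariant space of locally integrable functions on $\mathbb R$ consists of exponential polynomials (Anselone and Korevaar, 1964). We may therefore assume that each $\psi_k$ is a finite sum $\sum_\lambda q_\lambda(u)e^{\lambda u}$, with $\lambda\in\mathbb C$ and non-zero polynomials $q_\lambda$.

*Step 2: complex zeros.* Fix a large $R$. By analyticity, $L$ can be identified with the space of Theorem 7, and the curve $C$ contains $[\psi_k(\cdot-w)]$ for all complex $w$. Choose $P\in\mathcal U_R$ as in the last assertion of that theorem. We can also require $\mathbb E_Pe^{\lambda\mathsf Y}\neq0$ for all exponents $\lambda$, since this condition is open and dense.

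The entire function

$$\Phi_k(w):=\mathbb E_P\psi_k(\mathsf Y-w)=\sum_\lambda\tilde q_\lambda(w)e^{-\lambda w}$$

then satisfies $\deg\tilde q_\lambda=\deg q_\lambda$. Its only real zero is $T_k(P)$. This zero is simple, because $P^\perp$ is transversal and $\gamma_k^*\omega=c_k\,dt$ makes $\gamma_k$ an immersion there.

Every complex zero $w$ of $\Phi_k$ gives a point of $C\cap P^\perp$. Hence there is a $j$ with

$$\psi_k(\cdot-w)\propto\psi_j(\cdot-T_j(P)).\tag{13}$$

It follows that $\Phi_k(w+\cdot)\propto\Phi_j(T_j(P)+\cdot)$. So *all zeros of $\Phi_k$ are simple, and no two have the same imaginary part.* Since $\psi_j$ and $\psi_k$ are real, comparing (13) with its conjugate also gives

$$\psi_k(\cdot-2\mathrm i\operatorname{Im}w)\propto\psi_k.\tag{14}$$

*Step 3: the possible $\psi_k$.* Suppose first that $\Phi_k$ has no non-real zero. By Hadamard's factorization theorem, it is a linear polynomial times an exponential. The same then holds for $\psi_k$. Since $\psi_k$ is real and changes sign at $0$, we get $\psi_k(u)\propto ue^{au}$ with $a\in\mathbb R$. Thus $T_k=G_{a,a}$.

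Now suppose that $w$ is a non-real zero. Comparing leading coefficients in (14) shows that $e^{-2\mathrm i\lambda\operatorname{Im}w}$ is the same for all exponents $\lambda$. Each $q_\lambda$ is then periodic, and hence constant. Moreover,

$$(\lambda-\lambda')\operatorname{Im}w\in\pi\mathbb Z\tag{15}$$

for any two exponents. The set of exponents is closed under conjugation, so they are all real. There are at least two of them, and their differences generate a group $\alpha\mathbb Z$ with $\alpha>0$. We can therefore write

$$\psi_k(u)=e^{bu}q(e^{\alpha u}),\qquad\Phi_k(w)=e^{-bw}\tilde q(e^{-\alpha w}).$$

Here $q$ is a real polynomial with $q(0)\neq0$ and $q(1)=0$, and the coefficients of $\tilde q$ are positive multiples of those of $q$.

By (15), every zero of $\Phi_k$ has $\alpha\operatorname{Im}w\in\pi\mathbb Z$. So all roots of $\tilde q$ are real. By Step 2 they are simple, one is positive, and at most one is negative. Hence $\deg q\leq2$.

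If $\deg q=1$, then $T_k=G_{b+\alpha,b}$. If $\deg q=2$, the extreme coefficients have opposite signs, so $q(z)\propto(z-1)(z+\kappa)$ with $\kappa>0$. The choice of $\alpha$ excludes $\kappa=1$, and $T_k=G^\kappa_{b+2\alpha,b}$.

In the latter case, apply (13) to a zero belonging to the negative root. It shows that some $\psi_j$ is proportional to a real translate of $e^{bu}(e^{\alpha u}+1)(e^{\alpha u}-\kappa)$. Since $\psi_j(0)=0$, this means $T_j=G^{1/\kappa}_{b+2\alpha,b}$. Thus $G^\kappa_{a,b}$ never occurs in a relation without $G^{1/\kappa}_{a,b}$.

*Step 4: independence.* Suppose that the relation involves none of the discarded functionals. By Step 3, it has the form

$$\sum_{a\neq0}c_a\log m_a+\sum_ac_a'\,\frac{\mathbb E_P\mathsf Ye^{a\mathsf Y}}{m_a}=\mathrm{const}.$$

The functions $1$, $e^{ay}$ for $a\neq0$, and $ye^{ay}$ are linearly independent. Hence the non-constant expectations that occur here range over an open set. Varying $\mathbb E_P\mathsf Ye^{a\mathsf Y}$ gives $c'_a=0$, and then varying $m_a$ gives $c_a=0$. This proves the independence.

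Finally, (7) and the instances of (6) in which one index is zero express every discarded functional through the remaining ones. Subtracting these identities reduces any relation to one among the remaining functionals, which is trivial. ■

**Proof [Corollary 12]** By (6), every $G_{a,b}$ with $a>b$ is a convex combination of two other functionals. Conversely, suppose that $T-\sum_i\lambda_iT_i=0$, with $\lambda_i>0$ and $T_i\neq T$. By Theorem 11, this relation involves only functionals $G^\kappa_{a,b}$ with $a>b$, and $G^\kappa_{a,b}$ and $G^{1/\kappa}_{a,b}$ have equal coefficients. Only $T$ has a positive coefficient, so $T$ has $\kappa=1$.

The function belonging to $G^\kappa_{a,b}$ is $e^{au}+(\kappa-1)e^{(a+b)u/2}-\kappa e^{bu}$. Letting $u\to-\infty$ in its second derivative shows that it can be convex only if $b=0$ and $\kappa\geq1$. So no functional with convex $\psi$ is discarded in Theorem 11, and these functionals are linearly independent.

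Suppose that a proper convex combination of them is a location M-functional. By independence it differs from each summand, so it equals some

$$G_{a,b}=\frac{a\,G_{a,0}-b\,G_{b,0}}{a-b},\qquad a>b.$$

By Theorem 11, the right side must be the given combination. Both weights are positive only if $b<0<a$. But then $G_{b,0}$ belongs to $\psi(u)=1-e^{bu}$, which is not convex. ■
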